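# Ordinal Rigidity of Manhattan and Polyhedral Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a norm $N$ on a finite-dimensional real space, a preference profile is an *$N$-profile* if its voters and alternatives can be positioned so that each voter ranks the alternatives by increasing distance. We study when all profiles of one norm are also profiles of another. The second representation may use entirely new positions and a different dimension.

First, for an arbitrary norm $N$ and a polyhedral norm $M$, we prove that every strict $N$-profile is an $M$-profile if and only if the dual ball of $N$ is a linear image of a face of the dual ball of $M$. Consequently, a polyhedral norm is determined up to linear isometry by its strict profiles. Moreover, no fixed number of Manhattan dimensions suffices for all strict profiles of the maximum norm on $\mathbb R^3$.

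Second, we show that the number of axes needed to make all strict $N$-profiles multidimensional single-peaked, in the hereditary sense, is half the number of facets of the unit ball of $N$. No finite number suffices if $N$ is not polyhedral. For $d$-Manhattan preferences the number is exactly $2^{d-1}$, which answers a question of Chen, Nöllenburg, Simola, Villedieu, and Wallinger.

## 1 Introduction

Spatial models, which are standard in political science and psychology [5, 6], explain rankings by distances. Voters and alternatives are points of a normed space, and

$$\text{each voter lists the alternatives from the nearest to the farthest.}\tag{$*$}$$

A profile that can be represented in this way in $\mathbb R^d$ under the $\ell_1$-, $\ell_2$-, or $\ell_\infty$-norm is called *$d$-Manhattan*, *$d$-Euclidean*, or *$d$-Max*, respectively. A modeler has to choose the norm, but observes only the rankings. It is therefore not clear how much the choice matters. A wrong norm might be compensated by moving the points or by adding a few dimensions.

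If the dimension may grow with the profile, then such compensation is possible. For $n$ voters and $m$ alternatives, dimension $\min(n,m-1)$ always suffices. This was shown by Bogomolnaia and Laslier [2] for the Euclidean norm and by Chen et al. [4] for the Manhattan norm. For all $\ell_p$-norms, see [4] and Zeitlin and Coupette [14].

Less is known in fixed dimension. The 2-Manhattan and 2-Max profiles coincide, because the two planes are isometric [13]. Escoffier, Spanjaard, and Tydrichová [8] ask which profiles distinguish one norm from another. They prove that the maximum number of alternatives ranked last by some voter is $2^d$ for $d$-Manhattan profiles and $2d$ for $d$-Max profiles. Thus some Manhattan profiles need many Max dimensions. This count gives no obstacle to representing every $d$-Max profile in $d$ Manhattan dimensions.

Chen et al. [4] develop forbidden substructures for the Manhattan plane. They also show that $d$-Max profiles are $d$-dimensional single-peaked and that $d$-Manhattan profiles are $2^{d-1}$-dimensional single-peaked. They ask whether $d$ axes suffice in the Manhattan case as well.

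A related line of work shows that ordinal data asymptotically determine a Euclidean point configuration up to similarity [1, 11]. In our setting the two norms and their dimensions may differ, and the new positions of the voters need not be related to those of the alternatives.

**Our contribution.** We solve the comparison problem for every polyhedral target norm, that is, every norm whose unit ball is a polytope. We count a polytope as one of its own faces.

**Theorem 1.** *Let $N$ be a norm on $\mathbb R^d$ and let $M$ be a polyhedral norm on $\mathbb R^D$. The following are equivalent.*

1. *Every strict $N$-profile is an $M$-profile.*
2. *Every $N$-profile, possibly with indifferences, is an $M$-profile.*
3. *The dual ball of $N$ is the image of a face of the dual ball of $M$ under a linear map.*
4. *There are a point $v\in\mathbb R^D$ and a linear map $L\colon\mathbb R^d\to\mathbb R^D$ such that $M(v+Lz)=M(v)+N(z)$ for all $z$ near $0$.*

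Statement 1 allows a separate, arbitrary embedding for each finite profile, and it constrains only the order of each voter's distances. The theorem says that this freedom gains nothing over a single linear construction. The resulting criterion is weaker than isometric embeddability, as Example 1 shows.

The theorem has three consequences.

- A polyhedral norm is determined by its strict profiles, up to linear isometry, among all finite-dimensional norms (Corollary 1).
- All strict $N$-profiles are $D$-Manhattan exactly when $N$ is a sum of $D$ absolute values of linear functionals. In particular, 3-Max profiles have unbounded Manhattan dimension (Corollary 2).
- If the criterion fails and a large $N$-profile is sampled from a density whose support contains a ball, then with high probability every representation under $M$ gets a constant fraction of the comparisons wrong (Corollary 3).

Our second result concerns single-peakedness. Let $s(N)$ be half the number of facets of the unit ball of $N$, and let $s(N)=\infty$ if $N$ is not polyhedral.

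**Theorem 2.** *Let $N$ be a norm on $\mathbb R^d$ and let $k\ge1$. Every strict $N$-profile is $k$-dimensional single-peaked if and only if $k\ge s(N)$. If $k<s(N)$, then there is a counterexample with $2k+2$ voters.*

Hence the bound $2^{d-1}$ of Chen et al. is optimal, and their question has a negative answer for every $d\ge3$. Table 1 summarizes some special cases.

| Source norm | $D$-Manhattan | $D$-Max | $D$-dim. single-peaked |
|---|---|---|---|
| $\ell_1$ on $\mathbb R^d$ | $d$ | $2^{d-1}$ | $2^{d-1}$ |
| $\ell_\infty$ on $\mathbb R^d$, $d\ge3$ | none | $d$ | $d$ |
| planar, unit ball a $2s$-gon | $s$ | $s$ | $s$ |
| not polyhedral | none | none | none |

*Table 1. The least $D$ that suffices for all strict profiles of the source norm. The lower bounds in the Max column and the Manhattan entry in the last row also follow from the counting argument of [8].*

**Paper structure.** Section 2 fixes the notation. Section 3 constructs the embeddings in Theorem 1, and Section 4 proves that the criterion is necessary. Section 5 derives the corollaries. Section 6 proves Theorem 2 and is independent of Sections 3–5. Section 7 lists open questions.

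## 2 Preliminaries

A *profile* consists of finitely many alternatives and finitely many voters, where each voter $v$ has a weak order $\succeq_v$ on the alternatives. It is *strict* if no voter is indifferent between two distinct alternatives.

**Definition 1.** An *$N$-embedding* of a profile is a map $E$ from its voters and alternatives to the space of the norm $N$ such that
$$a\succeq_v b\iff N(E(a)-E(v))\le N(E(b)-E(v)).$$
A profile that has an $N$-embedding is an *$N$-profile*.

We use the same notion of multidimensional single-peakedness as [4]. It is called *hereditary* in [7].

**Definition 2.** A strict profile is *$k$-dimensional single-peaked* if there are $k$ linear orders on the alternatives, called *axes*, with the following property. Whenever $b$ lies between $a$ and $c$ on every axis, no voter prefers both $a$ and $c$ to $b$.

**Dual balls.** The *dual ball* $B_N^*$ is the set of linear functionals $f$ with $f(z)\le N(z)$ for all $z$. It is symmetric about the origin, and $N(z)=\max_{f\in B_N^*}f(z)$. The norm is polyhedral exactly when $B_N^*$ is a polytope, and then $B_N^*$ has $2s(N)$ vertices. The dual ball of the Manhattan norm is a cube, and that of the maximum norm is a cross-polytope.

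Every norm is differentiable on a dense set. At a point $y$ of differentiability, its gradient is the unique $f\in B_N^*$ with $f(y)=N(y)$. Two gradients are proportional only if they are equal or opposite. The gradients of a polyhedral norm are the vertices of its dual ball. Any other norm has infinitely many gradients, since a norm with finitely many is their maximum.

**Dense sets.** We write $B(z,r)$ for the open $N$-ball with center $z$ and radius $r$. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, a ball is not meagre, even after a meagre set is removed from it. We repeatedly use the following immediate fact.

**Observation 1.** *If a non-meagre subset of $\mathbb R^d$ is divided into countably many classes, then some class is dense in some open ball.*

**Infinitesimals.** Let $\mathbb K$ be an ordered field containing $\mathbb R$. An element is *finite* if its absolute value is below some integer. It is *infinitesimal* if its absolute value is below every positive real. We write $t\approx t'$ if $t-t'$ is infinitesimal. For each finite $t$ there is a unique real number $\operatorname{st}(t)\approx t$. The map $\operatorname{st}$ is $\mathbb R$-linear and preserves weak inequalities.

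## 3 Embedding Existence via Faces of the Dual Ball

The construction places the voters in one small cluster and the alternatives in another. The displacement between the clusters selects a face of the dual ball.

*Proof of the implications $3\Rightarrow4\Rightarrow2\Rightarrow1$ in Theorem 1.* Suppose that $B_N^*=T(\Phi)$ for a face $\Phi$ of $B_M^*$ and a linear map $T$. Choose $v$ such that
$$\Phi=\{g\in B_M^*: g(v)=M(v)\},$$
taking $v=0$ if $\Phi=B_M^*$. Define $L$ by $g(Lz)=(Tg)(z)$ for all functionals $g$. Each vertex $g\notin\Phi$ satisfies $g(v)<M(v)$. Hence, for small $z$,
$$M(v+Lz)=\max_{g\in\Phi}\big(g(v)+g(Lz)\big)=M(v)+N(z).$$
This proves $3\Rightarrow4$.

Now assume Statement 4, and let $E$ be an $N$-embedding. For small $\varepsilon>0$, move each alternative $a$ to $v+\varepsilon LE(a)$ and each voter $w$ to $\varepsilon LE(w)$. Their new distance is $M(v)+\varepsilon N(E(a)-E(w))$, so all preferences and indifferences are preserved. This proves $4\Rightarrow2$, and $2\Rightarrow1$ is trivial. ∎

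The case $v=0$ is an isometric embedding. The next example shows that other values of $v$ are needed.

**Example 1.** On $\mathbb R^3$, let $\ell_i(w)=w_1+iw_2+i^2w_3$ and $M(w)=\sum_{i=1}^5|\ell_i(w)|$. Any three of the $\ell_i$ are linearly independent. Choose $v\ne0$ with $\ell_1(v)=\ell_2(v)=0$, and put $\ell=\sum_{i\ge3}\operatorname{sign}(\ell_i(v))\,\ell_i$. For small $w\in\ker\ell$,
$$M(v+w)=M(v)+|\ell_1(w)|+|\ell_2(w)|.$$
Since $\ell(v)>0$, the functionals $\ell_1,\ell_2$ are coordinates on $\ker \ell$. Thus every 2-Manhattan profile is an $M$-profile.

However, on every two-dimensional subspace at least three of the $\ell_i$ have pairwise independent restrictions. Indeed, if one of them vanishes there, then the other four are pairwise independent. Otherwise, no three of them are proportional. Hence the unit ball of every such subspace has at least six sides, and none of these subspaces is isometric to the Manhattan plane.

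## 4 Necessary Conditions for Polyhedral Embeddings

In this section we prove $1\Rightarrow3$. Throughout, we assume that every strict $N$-profile is an $M$-profile, and we let $G$ be the vertex set of $B_M^*$.

We first merge the embeddings of all finite profiles into one embedding over an ordered field. This embedding may be discontinuous everywhere. We show that, on a suitable dense subset of a ball, the coordinates that determine distances are monotone. We then show that they are affine up to infinitesimals. The face is found at the end by differentiation.

The combination of ultrapowers and differentiation is familiar from the linearization of Lipschitz embeddings [10]. Here no Lipschitz bound is given, and most of the work goes into obtaining one from the rankings.

### 4.1 A Single Embedding for All Profiles

**Lemma 1.** *There are an ordered field $\mathbb K\supseteq\mathbb R$ and maps $p,q\colon\mathbb R^d\to\mathbb K^D$ such that the quantities*
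$$u_x(a)=\max_{g\in G}g\big(p(a)-q(x)\big)$$
*satisfy, for all $x,a,b\in\mathbb R^d$,*
$$N(a-x)<N(b-x)\ \Longrightarrow\ u_x(a)<u_x(b).\tag{1}$$

*Proof.* Let $Y\subset\mathbb R^d$ be finite, and put one voter and one alternative at each point of $Y$. Move the alternatives slightly, one at a time, so that all strict comparisons survive and no ties remain. This is possible because each alternative has to avoid only finitely many spheres.

The resulting strict profile has an $M$-embedding. This gives maps $p_Y,q_Y\colon Y\to\mathbb R^D$ that satisfy (1) on $Y$. Extend them by zero outside $Y$.

Take an ultrafilter on the family of finite subsets of $\mathbb R^d$ that contains $\{Y:Y\supseteq Y_0\}$ for every finite $Y_0$. Let $\mathbb K$ be the corresponding ultrapower of $\mathbb R$. Let $p(a)$ and $q(x)$ be the classes of $(p_Y(a))_Y$ and $(q_Y(x))_Y$. Each instance of (1) holds for all $Y\supseteq\{x,a,b\}$, so it holds in $\mathbb K$. ∎

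We call $x$ a voter and $a$ an alternative, and we write $\alpha_g(a)=g(p(a))$. A vertex $g\in G$ is *active* at $(x,a)$ if it attains the maximum defining $u_x(a)$. By (1),
$$g\text{ active at }(x,a)\ \text{ and }\ N(b-x)<N(a-x)\quad\Longrightarrow\quad\alpha_g(b)<\alpha_g(a).\tag{2}$$

The next lemma uses the argument about last choices from [8].

**Lemma 2.** *The norm $N$ is polyhedral.*

*Proof.* Otherwise there are unit vectors $y_1,\dots,y_t$, with $t>|G|$, at which $N$ has distinct gradients. For $i\ne j$ we have $N(y_i+y_j)<2$. Indeed, a functional in $B_N^*$ with value $2$ at $y_i+y_j$ would be the gradient at both points.

Let $g_i$ be active at $(-y_i,y_i)$. By (2), the point $y_i$ is the unique maximizer of $\alpha_{g_i}$ among $y_1,\dots,y_t$. Hence the $g_i$ are distinct, a contradiction. ∎

Let $F$ be the vertex set of $B_N^*$, and note that $F=-F$. For $f\in F$, define
$$C_f=\{z: f(z)>f'(z)\text{ for all }f'\in F\setminus\{f\}\}.$$
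This is a nonempty open cone on which $N=f$.

### 4.2 Monotone Coordinates

**Definition 3.** A function $\alpha\colon S\to\mathbb K$ on a set $S\subseteq\mathbb R^d$ is *$f$-affine* if there is a positive $\lambda\in\mathbb K$, its *slope*, such that
$$\big(\alpha(a)-\alpha(b)\big)/\lambda\approx f(a-b)\qquad\text{for all }a,b\in S.$$

**Lemma 3.** *There are an open ball $O$, a dense subset $S\subseteq O$, and sets $G_f\subseteq G$ for $f\in F$, with the following properties.*

- *(a) If $g\in G_f$ and $a,b\in S$ satisfy $f(a)<f(b)$, then $\alpha_g(a)<\alpha_g(b)$.*
- *(b) If $a\in S$, $a-x\in C_f$, and $g$ is active at $(x,a)$, then $g\in G_f$.*
- *(c) If $g\in G_f$ and $\alpha_g$ is $f$-affine on $S\cap O'$ for some open ball $O'\subseteq O$, then it is $f$-affine on $S$.*

*Proof.* For $a\in\mathbb R^d$, let $\Theta(a)$ be the set of pairs $(f,g)\in F\times G$ for which there is a real $\varepsilon>0$ such that
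$$N(b-a)<\varepsilon\ \text{ and }\ f(b)<f(a)\quad\Longrightarrow\quad\alpha_g(b)<\alpha_g(a).$$
Suppose that $a-x\in C_f$ and that $g$ is active at $(x,a)$. For $b$ near $a$ we have $N(b-x)=f(b-x)$, so (2) gives $(f,g)\in\Theta(a)$.

Choose a positive integer $n(a)$ such that $\varepsilon=1/n(a)$ works for all pairs in $\Theta(a)$. By Observation 1, the pair $(\Theta(a),n(a))$ has a constant value $(\Theta,n)$ on a dense subset $S$ of some ball $O$. Shrink $O$ so that its diameter is less than $1/n$, and put $G_f=\{g:(f,g)\in\Theta\}$. Then (a) and (b) hold. They continue to hold whenever we shrink $O$ and intersect $S$ with it.

For (c), go through the finitely many pairs $(f,g)\in\Theta$. If $\alpha_g$ is $f$-affine on $S\cap O'$ for some ball $O'\subseteq O$, replace $O$ by $O'$. After its turn, each function is either affine on $S$ or affine in no sub-ball. Later shrinking preserves both properties. ∎

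### 4.3 Affine Coordinates

We need a version of the classical subdivision argument from the measurement of differences [12].

**Lemma 4.** *Let $S'$ be a dense subset of an open ball and let $f\in F$. Let $\alpha\colon S'\to\mathbb K$ satisfy, for all $a,b,a',b'\in S'$,*
$$0<f(b-a)<f(b'-a')\ \Longrightarrow\ 0<\alpha(b)-\alpha(a)<\alpha(b')-\alpha(a').$$
*Then $\alpha$ is $f$-affine.*

*Proof.* The set $f(S')$ is dense in an open interval. Fix $a_0,b_0\in S'$ with $t_0=f(b_0-a_0)>0$, and put $\lambda=(\alpha(b_0)-\alpha(a_0))/t_0$. The hypothesis gives $\lambda>0$.

Let $a,b\in S'$ with $t=f(b-a)>0$. Take positive integers $i,j$ with $t/t_0<i/j$. Using points of $f(S')$, divide $[f(a),f(b)]$ into $i$ nearly equal parts and $[f(a_0),f(b_0)]$ into $j$ nearly equal parts. Since $t/i<t_0/j$, we can make every part of the first interval shorter than every part of the second. Applying the hypothesis to these parts and averaging gives
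$$\frac{\alpha(b)-\alpha(a)}{i}<\frac{\lambda t_0}{j}.$$
In the same way, $t/t_0>i/j$ gives the reverse inequality. Hence $(\alpha(b)-\alpha(a))/\lambda\approx t$. If $f(a)=f(b)$, compare both points with a third point at which $f$ has a different value. ∎

Fix the objects from Lemma 3 and write $O=B(z,2r)$. Let $H_f$ be the set of those $g\in G_f$ for which $\alpha_g$ is $f$-affine on $S$. For a voter $x\in B(z,r)$, define the set of *active radii*
$$R(x,f,g)=\{N(a-x): a\in S,\ a-x\in C_f,\ g\text{ active at }(x,a)\}\cap(0,r).$$
By Lemma 3(b) and the density of $S$, the union $\bigcup_{g\in G_f}R(x,f,g)$ is dense in $(0,r)$.

The next lemma is the main step. A voter compares distances on two opposite sides of her position. Moving the voter shifts the two sides against each other, and this forces the scale on each side to be uniform.

**Lemma 5.** *Let $g\in G_f\setminus H_f$. The voters $x\in B(z,r)$ for which $R(x,f,g)$ is dense in some open interval form a meagre set.*

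*Proof.* Suppose not, and consider such a voter $x$. The finitely many sets $R(x,-f,g')$ with $g'\in G_{-f}$ have a dense union. Hence there are $g'\in G_{-f}$ and an open interval $J\subseteq(0,r)$ with rational endpoints in which both $R(x,f,g)$ and $R(x,-f,g')$ are dense. By Observation 1, the same $g'$ and $J$ work for a set $X$ of voters that is dense in a ball $U\subseteq B(z,r)$.

Fix $x_0\in U$, $\rho_0\in J$, and $y\in C_f$ with $N(y)=1$. Put $O^\pm=B(x_0\pm\rho_0y,\varepsilon)$. Choose $\varepsilon>0$ so small that
$$O^\pm\subseteq O,\qquad B(x_0,\varepsilon)\subseteq U,\qquad(\rho_0-2\varepsilon,\rho_0+2\varepsilon)\subseteq J.$$

**Claim 1.** *If $a,b\in S\cap O^+$ and $a',b'\in S\cap O^-$ satisfy $0<f(b-a)<f(a'-b')$, then*
$$\alpha_g(b)-\alpha_g(a)<\alpha_{g'}(b')-\alpha_{g'}(a').$$
*If instead $0<f(a'-b')<f(b-a)$, then the reverse inequality holds.*

*Proof of Claim 1.* Consider the intervals $[f(a-x),f(b-x)]$ and $[f(x-a'),f(x-b')]$. They have the same midpoint when $x=(a+b+a'+b')/4$, and this point lies in $B(x_0,\varepsilon)$. The second interval is longer. By density, we can therefore choose $x\in X\cap B(x_0,\varepsilon)$ with
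$$f(x-a')<f(a-x)<f(b-x)<f(x-b').$$
All four numbers lie in $J$.

Both sets of active radii are dense in $J$. Hence we can choose $c,e\in S\cap(x+C_f)$ at which $g$ is active for $x$, and $c',e'\in S\cap(x+C_{-f})$ at which $g'$ is active for $x$, such that
$$f(x-a')<N(c'-x)<N(c-x)<f(a-x),$$
$$f(b-x)<N(e-x)<N(e'-x)<f(x-b').$$
Using Lemma 3(a) in the first and last steps, and (1) in the middle, we obtain
$$\begin{aligned}
\alpha_g(b)-\alpha_g(a)&<\alpha_g(e)-\alpha_g(c)=u_x(e)-u_x(c)\\
&<u_x(e')-u_x(c')=\alpha_{g'}(e')-\alpha_{g'}(c')\\
&<\alpha_{g'}(b')-\alpha_{g'}(a').
\end{aligned}$$
The second statement follows by exchanging $(f,g,O^+)$ with $(-f,g',O^-)$. ⋄

Now take two pairs in $S\cap O^+$ whose $f$-differences are positive and distinct. The intervals $f(O^+)$ and $f(O^-)$ have the same length. Hence some pair in $S\cap O^-$ has an $f$-difference strictly between these two values. Applying both parts of Claim 1, together with Lemma 3(a), shows that $\alpha_g$ satisfies the hypothesis of Lemma 4 on $S\cap O^+$. By Lemma 3(c) we get $g\in H_f$, a contradiction. ∎

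We can now recover the original distances, up to a common scale and an additive term for each voter.

**Lemma 6.** *After dividing $p$ and $q$ by a common positive element of $\mathbb K$, the following holds. There are an open ball $O'\subseteq O$, a dense set $X\subseteq O'$, vertices $g_f\in G$ for $f\in F$, and a function $\kappa\colon X\to\mathbb K$ such that*
$$u_x(a)\approx\kappa(x)+N(a-x),\qquad g_f\big(p(a)-q(x)\big)\approx\kappa(x)+f(a-x)\tag{3}$$
*for all $f\in F$, $x\in X$, and $a\in S\cap O'$ with $a\ne x$.*

*Proof.* Call $x\in B(z,r)$ *regular* if $\bigcup_{g\in H_f}R(x,f,g)$ is dense in $(0,r)$ for every $f\in F$. By Lemma 5, all voters in $B(z,r)$ outside a meagre set are regular. In particular, each $H_f$ is nonempty.

Fix $a_0\in S$. For $g\in H_f$, fix a slope $\lambda_{f,g}$ of $\alpha_g$. For a regular voter $x$, define the increasing affine function
$$h_{f,g}(t)=g\big(p(a_0)-q(x)\big)+\lambda_{f,g}\big(t+f(x-a_0)\big),\qquad t\in\mathbb K.$$
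By Definition 3, for each $a\in S$,
$$g\big(p(a)-q(x)\big)=h_{f,g}(t)\quad\text{for some }t\approx f(a-x).\tag{4}$$

The difference of two affine functions is monotone, so its sign is constant on some real interval $(0,\varepsilon)$. Hence there are a real $r_x\in(0,r)$ and vertices $g_f\in H_f$ such that $h_f:=h_{f,g_f}$ is at least every $h_{f,g}$, $g\in H_f$, on the real interval $(0,r_x)$. Write $\lambda_f=\lambda_{f,g_f}$.

Let $a\in S$ with $\rho=N(a-x)\in(0,r_x)$. We claim that, for every $f\in F$ and every real $\eta$ with $0<\eta<\min(\rho,r_x-\rho)$,
$$h_f(\rho-\eta)<u_x(a)<h_f(\rho+\eta).\tag{5}$$

For the upper bound, regularity provides $b\in S\cap(x+C_f)$ with $\rho<N(b-x)<\rho+\eta$ such that some $g\in H_f$ is active at $(x,b)$. By (1) and (4),
$$u_x(a)<u_x(b)<h_{f,g}(\rho+\eta)\le h_f(\rho+\eta).$$
For the lower bound, take any $b\in S\cap(x+C_f)$ with $\rho-\eta<N(b-x)<\rho$. Then
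$$u_x(a)>u_x(b)\ge g_f\big(p(b)-q(x)\big)>h_f(\rho-\eta).$$

By (5), the quotient $(u_x(a)-h_f(\rho))/\lambda_f$ is infinitesimal. For two alternatives $a,a'\in S$ at distinct distances $\rho,\rho'\in(0,r_x)$ from $x$, this gives
$$\big(u_x(a)-u_x(a')\big)/\lambda_f\approx\rho-\rho'\qquad\text{for every }f\in F.$$
It follows that $\lambda_f/\lambda_{f'}\approx1$ for all $f,f'\in F$.

By Observation 1, there is a set $X$ of regular voters, dense in a ball $O'\subseteq B(z,r)$, that share the tuple $(g_f)_{f\in F}$ and a positive rational lower bound on $r_x$. Shrink $O'$ so that its diameter is below this bound, and intersect $X$ with it.

The slopes $\lambda_f$ are the same for all $x\in X$. Divide $p$ and $q$ by one of them, so that $\lambda_f\approx1$ for all $f$. Then
$$u_x(a)\approx h_f(0)+N(a-x)\qquad\text{for every }f\in F.$$
Thus, for fixed $x$, the values $h_f(0)$ differ only by infinitesimals. Let $\kappa(x)$ be one of them. The first part of (3) follows, and the second follows from (4). ∎

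### 4.4 Finding the Face

So far we control only the functionals $g_f$. Convexity extends this control to the smallest face that contains them.

*Proof of the implication $1\Rightarrow3$ in Theorem 1.* Take the objects from Lemma 6, and put
$$\bar g=\frac1{|F|}\sum_{f\in F}g_f.$$
Let $\Phi$ be the face of $B_M^*$ that contains $\bar g$ in its relative interior. Then $\Phi$ contains every $g_f$.

Let $x\in X$ and $a\in S\cap O'$ be distinct, and write $w=p(a)-q(x)$. Since $\sum_{f\in F}f=0$, equation (3) gives
$$u_x(a)-\bar g(w)\approx N(a-x).$$
Fix $g\in\Phi$. There are $\theta\in(0,1)$ and $g'\in\Phi$, independent of $x$ and $a$, with $\bar g=\theta g+(1-\theta)g'$. Every functional in $B_M^*$ has value at most $u_x(a)$ at $w$. Therefore
$$0\le\theta\big(u_x(a)-g(w)\big)\le u_x(a)-\bar g(w).$$
Together with (3), this shows that $g(w)-\kappa(x)$ is finite and
$$(1-1/\theta)\,N(a-x)\le\operatorname{st}\big(g(w)-\kappa(x)\big)\le N(a-x).\tag{6}$$

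Let $a,b\in S\cap O'$ and $x\in X\setminus\{a,b\}$. Apply (6) to both $a$ and $b$ and subtract. We find that $g(p(a)-p(b))$ is finite and
$$\operatorname{st}g\big(p(a)-p(b)\big)\le N(a-x)+(1/\theta-1)\,N(b-x).$$
The left side does not depend on $x$. Letting $x$ tend to $b$ within $X$ yields
$$\operatorname{st}g\big(p(a)-p(b)\big)\le N(a-b)\qquad\text{for all }g\in\Phi.\tag{7}$$

Fix $a_1\in S\cap O'$. For $g$ in the linear span of $\Phi$, define
$$\varphi_g(a)=\operatorname{st}g\big(p(a)-p(a_1)\big).$$
This real number depends linearly on $g$. By (7), each $\varphi_g$ is Lipschitz in $a$, with constant $1$ for $g\in\Phi$. It therefore extends continuously from $S\cap O'$ to $O'$. By (3), we have $\varphi_{g_f}(a)=f(a-a_1)$.

Rademacher's theorem states that a Lipschitz function on an open subset of $\mathbb R^d$ is differentiable almost everywhere. Applying it to a basis of the span of $\Phi$, we find a point of $O'$ at which all $\varphi_g$ are differentiable. Let $Tg$ be the derivative of $\varphi_g$ at this point.

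The map $T$ is linear, and we extend it linearly to all functionals on $\mathbb R^D$. The Lipschitz bound gives $T(\Phi)\subseteq B_N^*$. Moreover, $Tg_f=f$ for every vertex $f$ of $B_N^*$. By convexity, $T(\Phi)=B_N^*$. ∎

**Remark 1.** The assumption that $M$ is polyhedral cannot be dropped. Consider a strict profile embedded under a polyhedral norm $N$. The standard soft maximum $\sum_{f\in F}e^{tf(a)}e^{-tf(x)}$ orders the alternatives in the same way as $N(a-x)$ once $t$ is large. It has the form $\langle\psi(a),\chi(x)\rangle$ with vectors in $\mathbb R^{|F|}$. Placing $a$ at $\varepsilon\psi(a)$ and $x$ at $-\chi(x)$, for small $\varepsilon>0$, gives a Euclidean embedding. For $d\ge2$, however, the polytope $B_N^*$ is not a linear image of a face of a Euclidean ball.

## 5 Consequences for Manhattan and Max Preferences

We first show that the equivalence of the Manhattan and Max planes is an instance of the only way in which a polyhedral norm can be equivalent to another norm.

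**Corollary 1.** *Let $N$ be a norm on $\mathbb R^d$ and let $M$ be a polyhedral norm on $\mathbb R^D$.*

- *(a) If $d\ge D$ and every strict $N$-profile is an $M$-profile, then $d=D$ and the two norms are linearly isometric.*
- *(b) The two norms have the same strict profiles if and only if they are linearly isometric.*

*Proof.* For (a), write $B_N^*=T(\Phi)$ as in Theorem 1. Then $d\le\dim\Phi\le D\le d$. Hence $\Phi=B_M^*$ and $T$ is invertible, so the adjoint of $T$ is a linear isometry.

For (b), suppose that the strict profiles coincide. By Theorem 1, $N$ is polyhedral as well. Apply (a) with a norm of the larger dimension as the source. The converse is immediate. ∎

Thus, within one dimension, the classes of strict profiles of two non-isometric polyhedral norms are always incomparable.

**Corollary 2.** *Let $N$ be a norm on $\mathbb R^d$ and let $D\ge1$.*

- *(a) Every strict $N$-profile is $D$-Manhattan if and only if $N(z)=\sum_{i=1}^D|\ell_i(z)|$ for some linear functionals $\ell_1,\dots,\ell_D$.*
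- *(b) Every strict $N$-profile is $D$-Max if and only if $D\ge s(N)$.*
- *(c) There is a strict 3-Max profile that is not $D$-Manhattan.*

*Proof.* (a) A linear image of a face of $[-1,1]^D$ is a translate of a sum of segments $\sum_{i=1}^D[-\ell_i,\ell_i]$, where some $\ell_i$ may be zero. If this image is $B_N^*$, then it is symmetric about the origin, so the translation vanishes. Hence $N=\sum_i|\ell_i|$. Conversely, the dual ball of such a norm is a linear image of the cube. (This is the classical correspondence between zonotopes and subspaces of $\ell_1^D$; see [3].)

(b) A linear image of a face of the $D$-dimensional cross-polytope has at most $2D$ vertices. Conversely, every origin-symmetric polytope with at most $2D$ vertices is a linear image of the cross-polytope.

(c) Hlawka's inequality
$$N(x)+N(y)+N(z)+N(x+y+z)\ge N(x+y)+N(y+z)+N(x+z)$$
holds for the absolute value on $\mathbb R$, and hence for every norm of the form in (a). For the maximum norm and the vectors $(1,1,-1)$, $(1,-1,1)$, and $(-1,1,1)$, the left side is $4$ and the right side is $6$. ∎

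Corollary 2 gives the Manhattan and Max columns of Table 1. For the planar row, recall that a centrally symmetric $2s$-gon is a sum of $s$ segments and of no fewer.

The failure of the criterion is also visible in typical data. A *comparison* consists of a voter and two distinct alternatives. A placement gets it *wrong* if the preferred alternative is not strictly closer to the voter.

**Corollary 3.** *Let $M$ be polyhedral, and suppose that $N$ and $M$ violate Statement 3 of Theorem 1. Let $\mu$ be a probability distribution on $\mathbb R^d$ that has a density and whose support contains a ball. Draw $n$ voters and $m$ alternatives independently from $\mu$, and form their $N$-profile. There is a constant $\delta=\delta(N,M,\mu)>0$ such that, with probability tending to $1$ as $n,m\to\infty$, every placement under $M$ gets at least $\delta nm^2$ comparisons wrong.*

*Proof.* By Theorem 1, there is a strict $N$-profile $\mathcal P$, with $n_0$ voters and $m_0$ alternatives, that is not an $M$-profile. We may assume that its voters have distinct rankings. Scale and translate its embedding into the interior of the support of $\mu$.

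By strictness, each of its points has a neighborhood such that every choice of one point from each neighborhood induces $\mathcal P$. We take the neighborhoods of the voters to be pairwise disjoint, and likewise those of the alternatives. Each has probability at least $2\gamma$, for some $\gamma>0$.

With probability tending to $1$, we can select $n'=\lceil\gamma n\rceil$ sampled voters in each voter neighborhood and $m'=\lceil\gamma m\rceil$ sampled alternatives in each alternative neighborhood. This gives $(n')^{n_0}(m')^{m_0}$ copies of $\mathcal P$. Under any placement, each copy contains a wrong comparison. One comparison belongs to at most $(n')^{n_0-1}(m')^{m_0-2}$ copies. Hence at least $n'(m')^2\ge\gamma^3nm^2$ comparisons are wrong. ∎

## 6 Relations to Single-Peakedness

The upper bound in Theorem 2 follows by the argument that Chen et al. [4] use for the Manhattan and maximum norms. The difficulty in the lower bound is that the axes are arbitrary linear orders, which need not have any geometric meaning. The next lemma shows that this does not reduce their number.

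**Lemma 7.** *Let $k\ge1$ and $s=k+1$. Let $f_1,\dots,f_s$ be pairwise linearly independent functionals on $\mathbb R^d$. There is a finite set $A\subset\mathbb R^d$, on which every $f_j$ is injective, such that no $k$ axes on $A$ have the following property:*

$(\dagger)$ *if $b$ lies between $a$ and $c$ on every axis, then $f_j(b)$ lies between $f_j(a)$ and $f_j(c)$ for every $j$.*

*Proof.* We first show that, on a large subset, the axes determine all $s$ orders given by the $f_j$. We then show that each $f_j$ must be tracked by some axis, and that one axis cannot track two functionals.

**The point set.** For an integer $h$, divide the range of each $f_j$ on $[0,1]^d$ into $h$ equal half-open intervals. Call their preimages in the cube the *$j$-slabs*. By pairwise independence, there is a constant $C$, depending only on the functionals, with the following properties. Every slab has volume at most $C/(2h)$. For $j\neq j'$, the intersection of a $j$-slab and a $j'$-slab has volume at most $C/(2h^2)$.

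Put $\Gamma=2^{2^{k+s}}$. Choose integers $t$ and then $h$ with
$$ks^2\sqrt{C/t}<\frac1{2\Gamma},\qquad h\ge2\Gamma sCt^k.\tag{8}$$
By uniform random sampling, there is a set $A$ of $m$ points in the slabs, with $m$ a large multiple of $t$, such that:

- every $f_j$ is injective on $A$;
- every slab contains at most $Cm/h$ points;
- every intersection as above contains at most $Cm/h^2$ points.

Suppose that $k$ axes on $A$ satisfy $(\dagger)$. For distinct $a,b\in A$, let $\pi(a,b)\in\{\pm1\}^k$ record their order on the axes. Let $\sigma(a,b)\in\{\pm1\}^s$ record their order under the functionals. Property $(\dagger)$ gives
$$\pi(a,b)=\pi(b,c)\ \Longrightarrow\ \sigma(a,b)=\sigma(b,c).\tag{9}$$

The following claim uses the classification of vertices by their incoming colors, as in arc colorings of digraphs [9].

**Claim 2.** *There is a set $S\subseteq A$ with $|S|\ge m/\Gamma$ such that, for pairs of distinct points of $S$, the value of $\pi$ determines the value of $\sigma$.*

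*Proof of Claim 2.* Let the *type* of $b$ be the set $\{(\pi(a,b),\sigma(a,b)):a\ne b\}$. There are at most $\Gamma$ types. Let $S$ be a largest class of points with equal type.

Suppose that $a,b,c,e\in S$ and $\pi(a,b)=\pi(c,e)$. Since $b$ and $c$ have the same type, some $a'\in A$ satisfies $\pi(a',c)=\pi(a,b)$ and $\sigma(a',c)=\sigma(a,b)$. By (9), we have $\sigma(a',c)=\sigma(c,e)$. Hence $\sigma(a,b)=\sigma(c,e)$. ⋄

**Blocks and cells.** Cut each axis into $t$ consecutive *blocks* of $m/t$ points. A *cell* is a nonempty intersection of $S$ with one block from each axis. There are at most $t^k$ cells.

If two cells use different blocks on every axis, then $\pi$ is constant on the pairs from the first cell to the second. By Claim 2, so is $\sigma$. Hence, for every $j$, the intervals spanned by the $f_j$-values of the two cells are disjoint.

Order the $j$-slabs by increasing $f_j$. Call $a\in S$ *$j$-good* if its cell contains a point in a later $j$-slab than $a$. In each cell, the points that are not $j$-good lie in a single $j$-slab. By (8), the number of points that are $j$-good for every $j$ is at least
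$$\frac m\Gamma-st^k\frac{Cm}h\ge\frac m{2\Gamma}.\tag{10}$$

Fix a $j$-slab $Z$ that contains a $j$-good point. If a cell contains a $j$-good point of $Z$, then its interval of $f_j$-values contains the upper boundary value of $Z$. Thus any two such cells share a block on some axis. Select one of these cells, and let $\beta_{ij}(Z)$ be its block on axis $i$. Then every $j$-good point of $Z$ lies in $\beta_{ij}(Z)$ for some $i$.

**Counting.** Let $a$ be $j$-good for every $j$. Since $s>k$, there are an axis $i$ and indices $j<j'$ such that
$$a\in\beta_{ij}(Z)=\beta_{ij'}(Z'),\tag{11}$$
where $Z$ and $Z'$ are the $j$-slab and the $j'$-slab containing $a$.

Fix $i,j,j'$. For a block $\beta$ of axis $i$, let $x_\beta$ be the fraction of $j$-slabs $Z$ with $\beta_{ij}(Z)=\beta$. Define $y_\beta$ in the same way for $j'$. The number of points of $\beta$ that satisfy (11) is at most
$$\min\{m/t,\ Cm\,x_\beta y_\beta\}\le m\sqrt{C/t}\,\sqrt{x_\beta y_\beta}.$$
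Since $\sum_\beta x_\beta\le1$ and $\sum_\beta y_\beta\le1$, the Cauchy–Schwarz inequality bounds the sum over all blocks by $m\sqrt{C/t}$.

There are at most $ks^2$ choices of $i,j,j'$. By (8), fewer than $m/(2\Gamma)$ points satisfy (11) for some choice. This contradicts (10). ∎

*Proof of Theorem 2.* Suppose that $k\ge s(N)$, and consider an embedding of a strict $N$-profile. For each pair $\pm f$ of vertices of $B_N^*$, sort the alternatives by $f$, breaking ties arbitrarily. Repeat an axis if necessary to obtain $k$ axes.

If $b$ lies between $a$ and $c$ on all axes, then $f(b)\le\max\{f(a),f(c)\}$ for every vertex $f$. Hence
$$N(b-x)\le\max\{N(a-x),N(c-x)\}$$
for every voter $x$, so no voter prefers both $a$ and $c$ to $b$.

Now suppose that $k<s(N)$. Choose points $y_1,\dots,y_{k+1}$ at which $N$ has pairwise linearly independent gradients $f_1,\dots,f_{k+1}$. Let the set $A$ from Lemma 7 be the set of alternatives, and place voters at the points $\pm\tau y_j$. As $\tau\to\infty$,
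$$N(a\pm\tau y_j)=\tau N(y_j)\pm f_j(a)+o(1).$$
For large $\tau$, the two voters with index $j$ therefore rank $A$ by increasing and by decreasing $f_j$, respectively. This is a strict $N$-profile with $2k+2$ voters.

Neither voter with index $j$ ranks $b$ last among $a,b,c$ exactly when $f_j(b)$ lies between $f_j(a)$ and $f_j(c)$. Thus any $k$ axes witnessing single-peakedness would satisfy $(\dagger)$, contrary to Lemma 7. ∎

The Manhattan norm on $\mathbb R^d$ has $s(N)=2^{d-1}$. For instance, some 3-Manhattan profile with eight voters is not 3-dimensional single-peaked.

## 7 Conclusion

We characterized when a polyhedral norm represents all strict preference profiles of another norm, and we determined how many single-peaked axes each norm requires. In particular, the rankings that a polyhedral norm can generate identify that norm up to linear isometry.

The proof of Theorem 1 uses compactness and gives no bound on the size of a separating profile. We do not know how fast the Manhattan dimension of 3-Max profiles grows with the number of alternatives. It would also be useful to find a smallest 3-Max profile that is not 3-Manhattan, perhaps through forbidden substructures like those in [4]. Finally, Remark 1 shows that curved target norms behave differently, and we have no criterion that covers arbitrary pairs of norms.
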